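\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\M{\mathbf{M}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\title{The Exact Minimax Regret of Online Convex Optimization\\ with Continuous Switching Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A learner that operates a physical system pays for the distance by which it moves its decisions. \citet{wang} modeled this by a budget $S$ on the total Euclidean movement, and determined the minimax regret within a factor of $20$. We determine it exactly, for every horizon $T$, every budget $S$ and every dimension $d\ge2$. On a ball of radius $r$ with gradients bounded by $G$, the minimax regret equals $rG\sqrt T$ if and only if $S\ge r(T-1)/\sqrt T$. Below this threshold, our exact formula agrees with
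\[
GT\bigl(\sqrt{r^2+S^2}-S\bigr)+GS/2
\]
up to an additive $rG/(8\sqrt T)$. An optimal adversary draws the gradients in advance, as the steps of a persistent random walk whose final distance from the origin is not random. An optimal player runs gradient descent until the budget is spent, and then stops. The same method solves the game under any convex budget on the step lengths, and under a linear switching penalty. Finally, for strongly convex losses we sharpen both bounds on the exponential rate at which regret decays with $S$, and find this rate exactly when $d=1$.
\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a player and an adversary interact for $T$ rounds. In round $t$ the player commits to a point $\w_t$ of a convex set $\D\subseteq\R^d$, learns a convex function $f_t$, and pays $f_t(\w_t)$. Performance is measured by the regret
\begin{equation}\label{eq:regret}
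R=\sum_{t=1}^Tf_t(\w_t)-\min_{\w\in\D}\sum_{t=1}^Tf_t(\w).
\end{equation}
When $\D$ is a Euclidean ball of radius $r$ and the gradients are bounded by $G$, this game has a known solution: its value is exactly $rG\sqrt T$ in dimension at least three \citep{abernethy}.

If the decision is a server configuration or a portfolio, changing it uses up a limited resource, and large changes use more than small ones. For this reason \citet{wang} introduced OCO with continuous switching constraint (OCO-CSC), in which the player must obey
\begin{equation}\label{eq:budget}
\sum_{t=1}^{T-1}\|\w_{t+1}-\w_t\|\le S .
\end{equation}
With $D=2r$ and $d\ge2$, their main result places the minimax regret $V(T,S)$ in the ranges
\begin{equation}\label{eq:old}
V(T,S)\in\begin{cases}
[0.5,\,1]\cdot GD\sqrt T, & S\ge D\sqrt T,\\
[0.05,\,1]\cdot GD^2T/S, & D\le S<D\sqrt T,\\
[0.05,\,1]\cdot GDT, & S<D.
\end{cases}
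\end{equation}
These bounds give the order of the regret and show a phase transition at budgets of order $D\sqrt T$. They leave open the value of the game, the location of the transition, and how an optimal player should spend its budget.

In this paper we answer all three questions. For every $d\ge2$, $T\ge2$ and $S\ge0$, we prove
\begin{equation}\label{eq:intro}
V(T,S)=G\max_{\kappa\ge0}\left\{r\sqrt{T+2\sum_{i=1}^{T-1}\min\{\kappa,i\}}-\kappa S\right\},
\end{equation}
and we evaluate the maximum explicitly. The transition occurs precisely at $S_*=r(T-1)/\sqrt T$. The lower bound comes from a new adversary that ignores the player and correlates each gradient with the previous one. It is tuned so that one unit of movement saves the player at most $\kappa G$ in expectation, while the sum of the gradients has a prescribed norm on every realization. The upper bound is attained by online gradient descent (OGD), with a step size that in general exhausts the budget before the last round.

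The two strategies are not tied to the constraint \eqref{eq:budget}. They give the exact value under every convex budget on the step lengths, such as a bound on their sum of squares or on their maximum. They also give the exact value when movement is penalized. Finally, for $\lambda$-strongly convex losses, we show that the rate of exponential decay of the regret in $S$ lies between $\lambda/G$ and $\lambda/(G-\lambda r)$, and equals the latter when $d=1$. The bound of \citet{wang} has rate $\lambda/(2G)$.

\section{Related Work}
We discuss the results closest to ours, grouped by how they treat movement.

\subsection{Classical OCO}
\citet{zinkevich} proved the $O(\sqrt T)$ regret of OGD, and \citet{hazan} obtained $O(\log T)$ under strong convexity. The exact analysis of \citet{abernethy} uses an adversary whose gradient is orthogonal both to the current action and to the sum of the past gradients. Our adversary inherits the second orthogonality, but applies it only to the unpredictable part of each gradient.

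\subsection{Switching-constrained OCO}
A budget of $K$ on the \emph{number} of changes was studied for experts by \citet{altschuler}. For OCO against an adaptive adversary, \citet{chen} proved the rate $\Theta(T/\sqrt K)$ with explicit constants. \citet{sherman} showed that better rates are possible against an oblivious adversary. Under \eqref{eq:budget}, we find that the two kinds of adversary force exactly the same regret.

\subsection{OCO with Continuous Switching and Ramp Constraints}
To our knowledge, the lower bounds in \eqref{eq:old} are the best stated so far for OCO-CSC. They come from an adaptive adversary that repeats a gradient until the player's movement passes a threshold. \citet{patel} studies dynamic regret under the same constraint, and locates up to constants the budget at which it becomes sublinear. \citet{badiei} limit the movement of each coordinate in each round, in a model with lookahead.

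\subsection{Smoothed OCO}
Another approach adds the movement to the loss. OGD keeps its $O(\sqrt T)$ regret in this model \citep{andrew}, and comparator-adaptive and dynamic guarantees are also known \citep{zcp,zhang26}. For strongly convex losses and penalty weight $\kappa$, \citet{lizhang} prove a lower bound of order $(1+\kappa)\log(1+T/(1+\kappa))$ by repeating random losses over blocks. We compare with it after Theorem~\ref{thm:sc}. \citet{azimzadeh} derive continuum limits for the experts game with switching costs. Their results concern finitely many actions as $T\to\infty$, whereas ours concern the ball and hold with equality at each $T$.

\section{Main Results}
We keep the model of \citet{wang}. Throughout, $T\ge2$, $\|\cdot\|$ is the Euclidean norm, $\e$ is a fixed unit vector, $(x)_+=\max\{x,0\}$, and $\Delta_t=\|\w_{t+1}-\w_t\|$. The symbol $\nabla f$ may denote a subgradient.

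\begin{defn}
For $\lambda\ge0$, a function $f$ is $\lambda$-strongly convex on $\D$ if
\[
f(\uu)\ge f(\w)+\nabla f(\w)^\top(\uu-\w)+\tfrac\lambda2\|\uu-\w\|^2\qquad\text{for all }\uu,\w\in\D.
\]
The case $\lambda=0$ is convexity.
\end{defn}
\begin{ass}\label{ass:1}
$\D=\{\w\in\R^d:\|\w\|\le r\}$, where $r=D/2>0$.
\end{ass}
\begin{ass}\label{ass:2}
$\|\nabla f_t(\w)\|\le G$ for all $\w\in\D$ and all $t\le T$.
\end{ass}
\begin{defn}\label{def:value}
The minimax regret is $V(T,S)=\inf\sup\E[R]$. The supremum is over fixed sequences of convex losses satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}. The infimum is over randomized online algorithms with $\E\sum_{t<T}\Delta_t\le S$ on every such sequence. For $\lambda$-strongly convex losses we write $V_\lambda(T,S)$.
\end{defn}

This definition favors the player, who may randomize and need only meet the budget on average. Our algorithms are deterministic and satisfy \eqref{eq:budget} on every sequence. All the results therefore also hold for a hard budget and an adversary that sees $\w_t$ before choosing $f_t$.

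\subsection{Lower Bound for Convex Functions}
The adversary uses linear losses $f_t(\w)=G\x_t^\top\w$ with unit vectors $\x_t$. Writing $\M_t=\x_1+\dots+\x_t$, we have
\begin{equation}\label{eq:linear}
R=G\sum_{t=1}^T\x_t^\top\w_t+rG\|\M_T\|.
\end{equation}
Positive correlation between successive $\x_t$ increases the second term. It also makes the losses predictable, but the player has to move in order to profit from a prediction. We describe the amount of correlation by a vector $\mu$ in the polytope
\[
\PP=\bigl\{\mu\in\R^{T-1}:\ 0\le\mu_t\le1+\mu_{t+1}\text{ for }1\le t<T\bigr\},\qquad\text{with the convention }\mu_T=0 .
\]
Every $\mu\in\PP$ satisfies $\mu_t\le T-t$.

\begin{algorithm}[ht]
\caption{Persistent Adversary}\label{alg:adv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu\in\PP$
\STATE Draw $\x_1$ uniformly from $\{\e,-\e\}$
\FOR{$t=1$ \textbf{to} $T-1$}
\STATE Set $\rho_t=\mu_t/(1+\mu_{t+1})$, and pick by a fixed rule a unit vector $\vv_t$ orthogonal to $\M_t$
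\STATE Let $a_t\le0\le b_t$ be the roots of the equation $\|\rho_t\x_t+\alpha\vv_t\|^2=1$ in $\alpha$
\STATE Draw $\alpha_t$ from the distribution on $\{a_t,b_t\}$ with mean zero
\STATE Set $\x_{t+1}=\rho_t\x_t+\alpha_t\vv_t$
\ENDFOR
\STATE \textbf{Output:} $f_t(\w)=G\x_t^\top\w$ for $t=1,\dots,T$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:adv} shrinks $\x_t$ by the factor $\rho_t\in[0,1]$, draws a chord of the unit ball through the resulting point and orthogonal to $\M_t$, and jumps to a random end of that chord. It is well defined for $d\ge2$. Indeed, the quadratic in Step~5 is monic with constant term $\rho_t^2-1\le0$, so its roots are real and enclose zero. Step~6 picks $b_t$ with probability $-a_t/(b_t-a_t)$, and sets $\alpha_t=0$ if $a_t=b_t$.

Walks with correlated steps are classical \citep[e.g.,][]{goldstein}. This one is designed to control both terms of \eqref{eq:linear} without loss.

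\begin{lemma}\label{lem:1}
For every randomized online algorithm,
$\displaystyle\E\sum_{t=1}^T\x_t^\top\w_t\ge-\sum_{t=1}^{T-1}\mu_t\,\E[\Delta_t]$.
\end{lemma}
\begin{lemma}\label{lem:2}
On every realization, $\|\M_T\|^2=T+2\|\mu\|_1$.
\end{lemma}

Lemma~\ref{lem:1} holds because $\M_t+\mu_t\x_t$ is a martingale within distance $\mu_t$ of $\M_t$. The same principle rules out arbitrage in markets with transaction costs \citep{jouini}. Lemma~\ref{lem:2} is the reason for the choice of chord: knowing only $\E\|\M_T\|^2$ would not give a sharp lower bound on $\E\|\M_T\|$. Substituting the two lemmas into \eqref{eq:linear} proves our lower bound.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\mu\in\PP$. Against Algorithm~\ref{alg:adv}, every randomized online algorithm satisfies
\[
\E[R]\ge rG\sqrt{T+2\|\mu\|_1}-G\sum_{t=1}^{T-1}\mu_t\,\E[\Delta_t].
\]
\end{theorem}

\paragraph{Remark} For $\kappa\ge0$, define $\mu^\kappa\in\PP$ and $Q(\kappa)$ by
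\begin{equation}\label{eq:Q}
\mu^\kappa_t=\min\{\kappa,T-t\},\qquad Q(\kappa)=T+2\|\mu^\kappa\|_1=T+2\sum_{i=1}^{T-1}\min\{\kappa,i\}.
\end{equation}
The function $Q$ is affine between consecutive integers and constant for $\kappa\ge T-1$, and
\begin{equation}\label{eq:Qint}
Q(j)=(2j+1)T-j(j+1)\qquad\text{for }j=0,1,\dots,T.
\end{equation}
Algorithm~\ref{alg:adv} is a mixture of fixed loss sequences, and $\mu_t^\kappa\le\kappa$. Hence Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:lower}
V(T,S)\ge rG\sqrt{Q(\kappa)}-\kappa GS\qquad\text{for all }\kappa\ge0 .
\end{equation}

\subsection{Upper Bounds and the Value of the Game}
Our player runs OGD in the background and follows its iterate as closely as given caps $\delta_t$ on the step lengths allow. Below, $\Pi_\D$ is the Euclidean projection onto $\D$.

\begin{algorithm}[ht]
\caption{Capped OGD}\label{alg:ogd}
\begin{algorithmic}[1]
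\STATE \textbf{Input:} step size $\eta>0$, caps $\delta_1,\dots,\delta_{T-1}\ge0$
\STATE Set $\z_1=\mathbf 0$ and play $\w_1=\mathbf 0$
\FOR{$t=1$ \textbf{to} $T-1$}
\STATE Set $\z_{t+1}=\Pi_\D[\z_t-\eta\nabla f_t(\w_t)]$
\STATE Play the point $\w_{t+1}$ of the segment $[\w_t,\z_{t+1}]$ at distance $\min\{\delta_t,\|\z_{t+1}-\w_t\|\}$ from $\w_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Following a background OGD iterate is a known device, used for instance in inventory control \citep{pineci}. We bound the lag behind it by the queueing recursion of \citet{lindley}.

\begin{theorem}\label{thm:upper}
Let $q_0=0$ and $q_t=(q_{t-1}+\eta G-\delta_t)_+$. For convex losses under Assumptions~\ref{ass:1} and~\ref{ass:2}, Algorithm~\ref{alg:ogd} satisfies $\Delta_t\le\delta_t$ for all $t<T$, and
\[
R\le\frac{r^2}{2\eta}+\frac{\eta G^2T}2+G\sum_{t=1}^{T-1}q_t .
\]
\end{theorem}

For the constraint \eqref{eq:budget}, we release the budget at the rate $\eta G$ until none is left:
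\begin{equation}\label{eq:caps}
\delta_t=\min\{\eta Gt,S\}-\min\{\eta G(t-1),S\}.
\end{equation}
With the right step size, the resulting bound meets \eqref{eq:lower}. This is our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $S\ge0$ and $s=S/r$. Let $j$ be the smallest integer in $\{0,\dots,T-1\}$ with $s\sqrt{Q(j)}\ge T-1-j$, and set
\[
\theta=\begin{cases}1/\sqrt T,& j=0,\\ \max\bigl\{1/\sqrt{Q(j)},\ s/(T-j)\bigr\},& j\ge1.\end{cases}
\]
\begin{enumerate}
\item[(i)] The minimax regret is
\[
V(T,S)=\max_{\kappa\ge0}\Bigl\{rG\sqrt{Q(\kappa)}-\kappa GS\Bigr\}=\frac{rG}2\Bigl(\frac1\theta+\theta Q(j)\Bigr)-jGS .
\]
It is attained by Algorithm~\ref{alg:ogd} with $\eta=r\theta/G$ and the caps \eqref{eq:caps}.
\item[(ii)] Let $S_*=r(T-1)/\sqrt T$. Then $V(T,S)=rG\sqrt T$ for $S\ge S_*$, and $V(T,S)>rG\sqrt T$ for $S<S_*$.
\item[(iii)] For all $S\in[0,S_*]$,
\[
0\le V(T,S)-\Bigl[GT\bigl(\sqrt{r^2+S^2}-S\bigr)+\frac{GS}2\Bigr]\le\frac{rG}{8\sqrt T}.
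\]
\end{enumerate}
\end{theorem}

\paragraph{Remark} For comparison with \eqref{eq:old}, fix $D$ and $G$ and let $T\to\infty$. Then
\[
V(T,S)\sim\begin{cases}
GT\bigl(\sqrt{D^2/4+S^2}-S\bigr),& S\text{ fixed},\\
GD^2T/(8S),& D\ll S\ll D\sqrt T,\\
\frac14(\beta+1/\beta)\,GD\sqrt T,& S=\beta S_*\text{ with }\beta\in(0,1]\text{ fixed}.
\end{cases}
\]
Thus halving the critical budget raises the regret by only $25\%$. For fixed $S$, the definition of $j$ gives $(T-j)/T\to S/\sqrt{r^2+S^2}$. The optimal algorithm moves during this initial fraction of the horizon and stands still afterwards.

The condition $d\ge2$, which the adversary of \citet{wang} also uses, cannot be dropped. For $d=1$, $T=2$ and $S\ge r$, the actions $w_1=0$ and $w_2=-rf_1'(0)/G$ have regret at most $rG$, because $|x+y|-xy\le1$ on $[-1,1]^2$.

\subsection{Other Switching Constraints}
Theorems~\ref{thm:lower} and~\ref{thm:upper} match in much greater generality. Call $\C\subset[0,\infty)^{T-1}$ a \emph{convex budget} if it is nonempty, compact and convex, and if $0\le\delta'\le\delta\in\C$ coordinatewise implies $\delta'\in\C$. Define $V(\C)$ as in Definition~\ref{def:value}, with the constraint $(\E\Delta_1,\dots,\E\Delta_{T-1})\in\C$.

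\begin{theorem}\label{thm:general}
For $d\ge2$ and every convex budget $\C$,
\[
V(\C)=G\max_{\mu\in\PP}\Bigl\{r\sqrt{T+2\|\mu\|_1}-\max_{\delta\in\C}\mu^\top\delta\Bigr\}.
\]
The value is attained by Algorithm~\ref{alg:ogd} for some $\eta>0$ and $\delta\in\C$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $1\le p\le\infty$ and $1/p+1/p'=1$. Under the constraint $\|(\Delta_t)_{t<T}\|_p\le S$, the minimax regret is
$G\max_{0\le\kappa\le T-1}\bigl\{r\sqrt{Q(\kappa)}-S\|\mu^\kappa\|_{p'}\bigr\}$.
\item[(b)] Under the ramp constraint $\Delta_t\le X$ for all $t<T$, the minimax regret is
\[
\begin{cases}
rG\sqrt T,& X\ge r/\sqrt T,\\
Gr^2/(2X)+GXT/2,& r/T\le X\le r/\sqrt T,\\
rGT-GXT(T-1)/2,& 0\le X\le r/T.
\end{cases}
\]
\item[(c)] With no constraint and any $\kappa\ge0$, the minimax value of $R+\kappa G\sum_{t<T}\Delta_t$ is $rG\sqrt{Q(\kappa)}$.
\end{enumerate}
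\end{corollary}

\paragraph{Remark} \citet{wang} ask about budgets measured by Bregman divergences. Part (a) with $p=2$ settles the case of the squared Euclidean distance. Part (c) gives the exact static regret of smoothed OCO without lookahead, when the first action is free.

\subsection{Strongly Convex Functions}
Assumptions~\ref{ass:1} and~\ref{ass:2} allow $\lambda$-strongly convex losses only if $G\ge\lambda r$. We consider the case of strict inequality.

\begin{theorem}\label{thm:sc}
Let $\lambda>0$, $H=G-\lambda r>0$ and $S>0$. For every $d\ge1$ and every $a\in(0,r]$ with $\lambda a<H$,
\begin{equation}\label{eq:sc}
\frac{\lambda a^2}2\left(\frac T{\exp\bigl(\frac{\lambda(S+D)}{H-\lambda a}\bigr)-1}-1\right)\le V_\lambda(T,S)\le\frac{\lambda r^2}2\cdot\frac T{\exp(\lambda S/G)-1}+\frac{GS}2 .
\end{equation}
If $d=1$ and $S>4H/\lambda$, then also
\begin{equation}\label{eq:sc1}
V_\lambda(T,S)\le\frac{\lambda r^2}2\cdot\frac T{\exp(\lambda S/H-4)-1}+2HS .
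\end{equation}
\end{theorem}

\paragraph{Remark} Fix $\lambda$, $r$, $G$ and $\gamma\in(0,1)$. Letting $T\to\infty$ and then $a\to0$, the smallest budget that permits regret $T^{\gamma}$ lies between
\[
(1-\gamma-o(1))\,\frac{G-\lambda r}\lambda\log T\qquad\text{and}\qquad(1-\gamma+o(1))\,\frac G\lambda\log T .
\]
For $d=1$ the first expression is the true one. The upper bounds use the shifted step sizes of \citet{wang}, and only the tuning and analysis are new.

As an example, take $d=r=\lambda=1$ and $G=2$, with $S\to\infty$ and $S\le(1-\gamma)\log T$. The upper bound of \citet{wang} has order $Te^{-S/4}$. Optimizing the penalty in Theorem~3 of \citet{lizhang} gives a lower bound of order $Te^{-36S}$. Theorem~\ref{thm:sc} shows that the minimax regret is $Te^{-(1+o(1))S}$.

\section{Theoretical Analysis}
Theorem~\ref{thm:lower} was derived above from the two lemmas. We now prove the lemmas and the remaining statements, in order.

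\subsection{Proof of Lemma~\ref{lem:1}}
Let $\F_t$ be generated by $\x_1,\dots,\x_t$ and all the internal randomness of the player, which is independent of the adversary's. Then $\w_{t+1}$ is $\F_t$-measurable for $t\ge0$. Since $\alpha_t$ has conditional mean zero, $\E[\x_{t+1}\mid\F_t]=\rho_t\x_t$ for $1\le t<T$. We claim that
\begin{equation}\label{eq:drift}
\E[\M_T-\M_t\mid\F_t]=\mu_t\x_t,\qquad 1\le t\le T.
\end{equation}
This is clear for $t=T$. If it holds for $t+1$, then
\[
\E[\M_T-\M_t\mid\F_t]=\E[(1+\mu_{t+1})\x_{t+1}\mid\F_t]=(1+\mu_{t+1})\rho_t\x_t=\mu_t\x_t,
\]
which proves the claim. In particular, $\E[\M_T\mid\F_0]=(1+\mu_1)\E[\x_1]=\mathbf 0$.

Summation by parts gives
\[
\sum_{t=1}^T\x_t^\top\w_t=\M_T^\top\w_1+\sum_{t=1}^{T-1}(\M_T-\M_t)^\top(\w_{t+1}-\w_t).
\]
The first term has mean zero. By \eqref{eq:drift}, the $t$-th term of the sum has mean $\mu_t\E[\x_t^\top(\w_{t+1}-\w_t)]$. This is at least $-\mu_t\E[\Delta_t]$, because $\|\x_t\|=1$. \qed

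\subsection{Proof of Lemma~\ref{lem:2}}
Let $c_t=\x_t^\top\M_t$, so that $c_1=1$. Since $\vv_t^\top\M_t=0$,
\[
c_{t+1}=\|\x_{t+1}\|^2+\x_{t+1}^\top\M_t=1+\rho_tc_t ,
\]
whichever value $\alpha_t$ takes. Multiplying by $1+\mu_{t+1}$ yields
\[
c_{t+1}=1+\mu_{t+1}+\mu_tc_t-\mu_{t+1}c_{t+1}.
\]
This also holds for $t=0$ if we put $\mu_0c_0=0$. Summing over $t=0,\dots,T-1$ and using $\mu_T=0$, we get $\sum_{t=1}^Tc_t=T+\|\mu\|_1$. Finally, $\|\M_t\|^2-\|\M_{t-1}\|^2=2c_t-1$ with $\M_0=\mathbf 0$, so
\[
\|\M_T\|^2=2\sum_{t=1}^Tc_t-T=T+2\|\mu\|_1 .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
By construction, $\w_t\in\D$ and $\Delta_t\le\delta_t$. The projection is nonexpansive, so $\|\z_{t+1}-\z_t\|\le\eta G$. Step~5 then gives
\[
\|\z_{t+1}-\w_{t+1}\|=\bigl(\|\z_{t+1}-\w_t\|-\delta_t\bigr)_+\le\bigl(\|\z_t-\w_t\|+\eta G-\delta_t\bigr)_+ .
\]
By induction, $\|\z_t-\w_t\|\le q_{t-1}$ for $1\le t\le T$.

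Write $\g_t=\nabla f_t(\w_t)$, and define $\z_{T+1}$ by Step~4 as well. For any $\uu\in\D$,
\[
\|\z_{t+1}-\uu\|^2\le\|\z_t-\uu\|^2-2\eta\g_t^\top(\z_t-\uu)+\eta^2G^2 .
\]
Together with convexity, this gives
\begin{align*}
f_t(\w_t)-f_t(\uu)&\le\g_t^\top(\z_t-\uu)+\g_t^\top(\w_t-\z_t)\\
&\le\frac{\|\z_t-\uu\|^2-\|\z_{t+1}-\uu\|^2}{2\eta}+\frac{\eta G^2}2+Gq_{t-1}.
\end{align*}
Summing over $t$ and using $\|\z_1-\uu\|\le r$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Part (i).} The index $j$ exists because $T-1$ satisfies its defining inequality. The caps \eqref{eq:caps} sum to at most $S$, so the algorithm obeys \eqref{eq:budget}. Each cap lies in $[0,\eta G]$, and hence
\[
q_t=\eta Gt-\min\{\eta Gt,S\}=r(\theta t-s)_+ .
\]
Each candidate value of $\theta$ satisfies $(T-1-j)\theta\le s$. If $j\ge1$, we also have $s\le(T-j)\theta$. Therefore, by \eqref{eq:Qint},
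\[
\sum_{t=1}^{T-1}(\theta t-s)_+=\sum_{t=T-j}^{T-1}(\theta t-s)=\frac\theta2\bigl(Q(j)-T\bigr)-js .
\]
Theorem~\ref{thm:upper} now gives $R\le rGU$ on every loss sequence, where
\[
U=\frac1{2\theta}+\frac{\theta Q(j)}2-js .
\]
In view of \eqref{eq:lower}, it remains to find $\kappa\ge0$ with $U=\sqrt{Q(\kappa)}-\kappa s$.

If $\theta=1/\sqrt{Q(j)}$, which includes the case $j=0$, take $\kappa=j$. Otherwise $j\ge1$ and $\theta=s/(T-j)>1/\sqrt{Q(j)}$. The minimality of $j$ gives $s\sqrt{Q(j-1)}<T-j$, so
\[
Q(j-1)<\theta^{-2}<Q(j).
\]
Choose $\kappa\in(j-1,j)$ with $Q(\kappa)=\theta^{-2}$. On this interval $Q$ has slope $2(T-j)=2s/\theta$. Thus $\theta Q(j)/2=\theta Q(\kappa)/2+(j-\kappa)s$, and
\[
U=\frac1{2\theta}+\frac{\theta Q(\kappa)}2-\kappa s=\sqrt{Q(\kappa)}-\kappa s .
\]

\paragraph{Part (ii).} If $S\ge S_*$, then $j=0$ and $U=\sqrt T$. The function $\kappa\mapsto\sqrt{Q(\kappa)}-\kappa s$ equals $\sqrt T$ at zero, and its right derivative there is $(T-1)/\sqrt T-s$. If $S<S_*$, this derivative is positive, so the maximum exceeds $\sqrt T$.

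\paragraph{Part (iii).} The maximum in (i) may be restricted to $\kappa\in[0,T]$. Put $y=T-\frac12-\kappa$. By \eqref{eq:Qint}, $Q$ is the piecewise linear interpolant at the integers of
\[
(2\kappa+1)T-\kappa(\kappa+1)=T^2+\tfrac14-y^2 .
\]
On $[i,i+1]$ this quadratic exceeds its interpolant by $(\kappa-i)(i+1-\kappa)\in[0,\frac14]$. Hence
\begin{equation}\label{eq:circle}
T^2\le Q(\kappa)+y^2\le T^2+\tfrac14 .
\end{equation}
Since $-\kappa s=ys-(T-\frac12)s$, part (i) can be written as
\begin{equation}\label{eq:W}
\frac{V(T,S)}{rG}=W-\Bigl(T-\frac12\Bigr)s,\qquad W=\max_{\kappa\in[0,T]}\bigl\{\sqrt{Q(\kappa)}+ys\bigr\}.
\end{equation}
For $S\le S_*$ we have $1+s^2\le T-1+1/T\le T$. The Cauchy--Schwarz inequality and \eqref{eq:circle} give
\[
W\le\sqrt{T^2+\tfrac14}\,\sqrt{1+s^2}\le\Bigl(T+\frac1{8T}\Bigr)\sqrt{1+s^2}\le T\sqrt{1+s^2}+\frac1{8\sqrt T}.
\]
For the other direction, take $y=Ts/\sqrt{1+s^2}$. Then $y^2\le T^2-T<(T-\frac12)^2$, so the corresponding $\kappa$ lies in $[0,T]$. By \eqref{eq:circle},
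\[
W\ge\sqrt{T^2-y^2}+ys=T\sqrt{1+s^2}.
\]
Substituting both bounds into \eqref{eq:W} proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:general}}
Against Algorithm~\ref{alg:adv}, the vector of expected step lengths of a feasible player is an average of points of $\C$, and so lies in $\C$. The lower bound therefore follows from Theorem~\ref{thm:lower}.

For the upper bound, fix $\eta$ and $\delta$, and let $q_t$ be as in Theorem~\ref{thm:upper}. Define $\mu\in\PP$ backwards from $\mu_T=0$: put $\mu_t=1+\mu_{t+1}$ if $q_t>0$, and $\mu_t=0$ otherwise. Whenever $\mu_t\ne0$, we have $q_t-q_{t-1}=\eta G-\delta_t$. Hence
\[
\sum_{t=1}^{T-1}\mu_t(\eta G-\delta_t)=\sum_{t=1}^{T-1}\mu_t(q_t-q_{t-1})=\sum_{t=1}^{T-1}(\mu_t-\mu_{t+1})q_t=\sum_{t=1}^{T-1}q_t .
\]
Theorem~\ref{thm:upper} thus gives $R\le\max_{\mu\in\PP}L(\eta,\delta;\mu)$, where
\[
L(\eta,\delta;\mu)=\frac{r^2}{2\eta}+\frac{\eta G^2}2\Bigl(T+2\sum_{t=1}^{T-1}\mu_t\Bigr)-G\mu^\top\delta .
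\]
Let $I=[r/(GT),\,r/(G\sqrt T)]$. The function $L$ is continuous, convex in $(\eta,\delta)$ and affine in $\mu$, and the sets $I\times\C$ and $\PP$ are compact and convex. Under these conditions the minimax theorem \citep{sion} states that
\[
\min_{(\eta,\delta)\in I\times\C}\ \max_{\mu\in\PP}L=\max_{\mu\in\PP}\ \min_{(\eta,\delta)\in I\times\C}L .
\]
For fixed $\mu$, the best positive step size is $r/(G\sqrt{T+2\|\mu\|_1})$. It belongs to $I$, since $T\le T+2\|\mu\|_1\le T^2$. So the right-hand side is the claimed value, and a minimizer on the left-hand side supplies $\eta$ and $\delta$. The algorithm is feasible because $\Delta_t\le\delta_t$ for all $t$. \qed

\subsection{Proof of Corollary~\ref{cor}}
(a) Here $\max_{\delta\in\C}\mu^\top\delta=S\|\mu\|_{p'}$. Given a nonzero $\mu\in\PP$, choose $\kappa\in(0,T-1]$ such that $\nu=\mu^\kappa$ has $\|\nu\|_1=\|\mu\|_1$. For each $t$, either $\nu_t=\kappa$, or $\mu_t\le T-t=\nu_t<\kappa$. For finite $p'$, convexity gives in both cases
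\[
\mu_t^{p'}-\nu_t^{p'}\ge p'\nu_t^{p'-1}(\mu_t-\nu_t)\ge p'\kappa^{p'-1}(\mu_t-\nu_t).
\]
Summing over $t$ shows $\|\nu\|_{p'}\le\|\mu\|_{p'}$, and the case $p'=\infty$ follows in the limit. The maximum in Theorem~\ref{thm:general} may therefore be restricted to the vectors $\mu^\kappa$.

(b) Apply (a) with $p=\infty$, and put $m=\sqrt{Q(\kappa)}$. The value is $G$ times the maximum of $rm-X(m^2-T)/2$ over $m\in[\sqrt T,T]$. The maximizer is the point of this interval nearest to $r/X$ (namely $T$ if $X=0$), which gives the three cases.

(c) The lower bound is Theorem~\ref{thm:lower} with $\mu=\mu^\kappa$. For the upper bound, take $\delta_t=\eta G$ if $T-t\ge\kappa$, and $\delta_t=0$ otherwise. The zero caps are the last $k$ ones for some $k\ge0$, so
\[
\sum_{t<T}q_t=\eta G(1+\dots+k)=\eta G\sum_{t<T:\ T-t<\kappa}(T-t).
\]
It follows that $\sum_{t<T}(q_t+\kappa\delta_t)=\eta G\|\mu^\kappa\|_1$. By Theorem~\ref{thm:upper}, the penalized regret is at most $r^2/(2\eta)+\eta G^2Q(\kappa)/2$. Now take $\eta=r/(G\sqrt{Q(\kappa)})$. \qed

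\subsection{Proof of Theorem~\ref{thm:sc}}
\paragraph{Lower bound.} Set
\[
B=H-\lambda a,\qquad c=\frac T{\exp(\lambda(S+D)/B)-1},\qquad\eta_t=\frac1{\lambda(c+t-1)} .
\]
Comparison with an integral gives $B\sum_{t=1}^T\eta_t\ge\frac B\lambda\log(1+T/c)=S+D$.

Fix a feasible algorithm. We build a deterministic loss sequence, together with scalars $z_t$, starting from $z_1=0$. Given $f_1,\dots,f_{t-1}$, let $y_t=\E[\e^\top\w_t]$. Let $\sigma_t=1$ if $z_t\ge y_t$, and $\sigma_t=-1$ otherwise. As long as $|z_t|<a$, put
\[
f_t(\w)=B\sigma_t(z_t-\e^\top\w)+\frac\lambda2\|\w-z_t\e\|^2,\qquad z_{t+1}=z_t+\eta_tB\sigma_t .
\]
This loss is $\lambda$-strongly convex, its gradients have norm at most $B+\lambda(r+a)=G$, and $\E f_t(\w_t)\ge B|z_t-y_t|\ge0$.

We claim that $|z_{\tau+1}|\ge a$ for some $\tau\le T$. Otherwise the rule above defines all $T$ losses, and $\sum_{t<T}|y_{t+1}-y_t|\le S$ by Jensen's inequality. The choice of $\sigma_t$ gives $|z_{t+1}-y_t|=|z_t-y_t|+B\eta_t$. By the triangle inequality,
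\[
|z_{T+1}-y_T|\ge B\sum_{t=1}^T\eta_t-\sum_{t=1}^{T-1}|y_{t+1}-y_t|\ge D .
\]
As $|y_T|\le r$, this forces $|z_{T+1}|\ge r\ge a$, a contradiction.

Take the first such $\tau$, and let $u\in\{a,-a\}$ have the sign of $z_{\tau+1}$. Then $u$ lies between $z_\tau$ and $z_{\tau+1}$, so $|u-z_{\tau+1}|\le B\eta_\tau$. For $t>\tau$ use the loss $f_t(\w)=\frac\lambda2\|\w-u\e\|^2$, which is admissible, nonnegative, and zero at $u\e$. Comparing with the action $u\e$ gives $\E[R]\ge-\sum_{t\le\tau}f_t(u\e)$. For $t\le\tau$,
\[
-f_t(u\e)=\frac{(u-z_t)^2-(u-z_{t+1})^2}{2\eta_t}+\frac{\eta_tB^2}2-\frac\lambda2(u-z_t)^2 .
\]
Since $1/\eta_{t+1}-1/\eta_t=\lambda$, the sum telescopes:
\[
\E[R]\ge\frac{\lambda(c-1)a^2}2-\frac{(u-z_{\tau+1})^2}{2\eta_\tau}+\frac{B^2}2\sum_{t=1}^\tau\eta_t\ge\frac{\lambda(c-1)a^2}2 .
\]

\paragraph{Upper bounds.} Now let $c>0$ be a free parameter and $\eta_t=1/(\lambda(c+t))$, so that $\sum_{t=1}^T\eta_t\le\frac1\lambda\log(1+T/c)$. Play $\w_1=\mathbf 0$ and $\w_{t+1}=\Pi_\D[\w_t-\eta_t\g_t]$, where $\g_t=\nabla f_t(\w_t)$. Strong convexity gives, for $\uu\in\D$,
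\[
f_t(\w_t)-f_t(\uu)\le\frac{\|\w_t-\uu\|^2-\|\w_{t+1}-\uu\|^2}{2\eta_t}+\frac{\eta_t\|\g_t\|^2}2-\frac\lambda2\|\w_t-\uu\|^2 .
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:scogd}
R\le\frac{\lambda cr^2}2+\frac12\sum_{t=1}^T\eta_t\|\g_t\|^2 .
\end{equation}
With $c=T/(\exp(\lambda S/G)-1)$, the movement is at most $G\sum_t\eta_t\le S$, and \eqref{eq:scogd} yields the upper bound in \eqref{eq:sc}.

Finally, let $d=1$. The map $w\mapsto f_t'(w)-\lambda w$ is nondecreasing. It is at least $-H$ at $-r$ and at most $H$ at $r$, so $|g_t-\lambda w_t|\le H$. Since $\lambda\eta_t\le1$,
\[
|w_{t+1}|\le(1-\lambda\eta_t)|w_t|+\eta_tH .
\]
By induction, $\omega_t=\lambda w_t/H$ lies in $[-1,1]$. As $g_t\in[-H(1-\omega_t),\,H(1+\omega_t)]$, checking the two signs of $g_t$ gives
\[
|g_t|\le2H,\qquad|g_t|-\omega_tg_t\le H(1-\omega_t^2)\le H .
\]
In one dimension, $w_{t+1}-w_t=-\eta_t'g_t$ for some $\eta_t'\in[0,\eta_t]$. Multiplying the second inequality by $\eta_t'$, we get
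\[
\Delta_t\le H\eta_t-\frac\lambda Hw_t(w_{t+1}-w_t)=H\eta_t+\frac\lambda{2H}\bigl(w_t^2-w_{t+1}^2+\Delta_t^2\bigr).
\]
We have $w_1=0$ and $\sum_t\Delta_t^2\le4H^2\sum_t\eta_t^2\le8H^2/\lambda^2$. Hence
\[
\sum_{t<T}\Delta_t\le\frac H\lambda\bigl(\log(1+T/c)+4\bigr).
\]
The right-hand side equals $S$ for $c=T/(\exp(\lambda S/H-4)-1)$. For this $c$, the last term of \eqref{eq:scogd} is at most $2H^2\sum_t\eta_t\le2HS$, which proves \eqref{eq:sc1}. \qed

\section{Conclusion and Future Work}
We have solved OCO-CSC on the Euclidean ball in every dimension $d\ge2$. The solution gives the exact minimax regret for each horizon and budget, the exact critical budget, and an optimal strategy for each side. It extends to all convex budgets on the step lengths and to linear switching penalties. For strongly convex losses, we determined the exponential rate of decay within the factor $G/(G-\lambda r)$, and exactly when $d=1$.

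Two questions remain. For convex losses and $d=1$, our formula is only an upper bound, and we do not know the exact value. For strongly convex losses and $d\ge2$, we do not know where the rate lies between $\lambda/G$ and $\lambda/(G-\lambda r)$.

\end{document}
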